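# Fluctuations of Synchronizing Networks with Convexity

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much the states of a diffusively coupled network move on their way to synchronization. Each node follows the negative gradient of its own $C^1$ convex function on $\mathbb R^m$. The interaction graph is directed and uniformly jointly strongly connected, with bounded weights. If the functions have a common minimizer, we show that every trajectory is the sum of a curve of finite length and a curve of finite $2$-variation, with bounds that do not depend on the functions. A node therefore makes $O(\epsilon^{-2})$ moves of size $\epsilon$, and the leading constant does not depend on $m$. The length itself is finite if the set of common minimizers has an interior point or is a hyperplane. For every other nonempty closed convex set of common minimizers, and every admissible periodic nonconstant choice of weights, the exponent $2$ cannot be improved. For functions that attain their minima but share no minimizer, the same estimate bounds the frequency of moves of size $\epsilon$.

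## 1 Introduction

Convex self-dynamics can cooperate with diffusive coupling. This idea comes from distributed optimization [1], and Shi, Proutiere and Johansson [2] turned it into a theory of synchronization. They proved that nodes descending different convex functions with a common minimizer synchronize over uniformly jointly strongly connected digraphs. When the common minimizers have an interior point, they also proved convergence of the states. Goebel and Sanfelice [3] obtained convergence for switching undirected graphs without an interior point.

These results are qualitative. The states admit no convergence rate that is uniform over the functions, since multiplying the functions by a small constant slows the descent arbitrarily. One can ask instead how far the states travel, and how often they move by a given amount.

For a fixed undirected graph the network is the gradient flow of one convex function, so its trajectories have finite length [4, 5]. Bidirectional switching networks without self-dynamics satisfy the $s$-energy bounds of Chazelle [6]. Products of projections onto subspaces are treated in [7, 8], and [9] extends the summability result of [8] to polyhedral cones and shows that it fails for general convex sets. These results do not cover switching combined with general convex self-dynamics. In that case the natural energy can increase, and the trajectories need not be self-contracted.

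In this paper we determine the regularity of these trajectories. With a common minimizer and uniform joint strong connectivity, the $2$-variation is always finite, and it is bounded independently of the functions (Theorem 1). The length is finite if the common minimizers have an interior point or form a hyperplane (Theorem 2). In all other cases, any periodic nonconstant weights can produce trajectories that have nothing better than finite $2$-variation (Theorem 3). So the interior point condition of [2], which is not needed for convergence, essentially decides between the variation exponents $1$ and $2$. To our knowledge, the question has not been considered before.

The proofs use several ideas from elsewhere. Time-varying weighted Lyapunov functions for consensus are used in [10]. Comparing a trajectory with its own points is the basis of last-iterate analysis of subgradient methods [11], and [12] combines this with a selection of points by objective level. We also use a one-sided version of Gehring's reverse Hölder argument [13], and the splitting into long and short variations from ergodic theory [14]. The main new step shows that successive record lows of the energy form a self-contracted sequence in $\mathbb R^{m+1}$, and that the motion between them has a dimension-free $2$-variation bound.

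Section 2 collects the tools, and Section 3 describes the model. Section 4 proves the general bound. Section 5 studies the role of the common minimizers, and Section 6 concludes. The proofs of the technical lemmas are in the Appendix.

## 2 Preliminaries

Throughout, $|\cdot|$ is the Euclidean norm, $|\cdot|_\infty$ is the maximum norm, and $r_+=\max\{r,0\}$.

### 2.1 Variation of Curves

Let $h$ be a vector-valued function on an interval $I$ of real numbers or of integers. For $p\ge1$, its *$p$-variation* is the seminorm
$$\|h\|_{p,I}=\sup_{t_0<\dots<t_n\text{ in }I}\Big(\sum_{k=1}^n|h(t_k)-h(t_{k-1})|^p\Big)^{1/p}.$$
Thus $\|h\|_{1,I}$ is the length of $h$. For $\psi:[0,\infty)\to[0,\infty)$, the *$\psi$-variation* is the supremum of $\sum_k\psi(|h(t_k)-h(t_{k-1})|)$.

**Lemma 1.** *Let $I$ be partitioned into countably many intervals $I_r$. If $\sup_{I_r}|h|\le M_r$ and $\|h\|_{2,I_r}\le M_r$ for all $r$, then $\|h\|_{2,I}^2\le5\sum_rM_r^2$.*

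*Proof.* In a given sum, the squared increments inside $I_r$ contribute at most $M_r^2$. An increment from $I_r$ to another interval $I_{r'}$ contributes at most $2M_r^2+2M_{r'}^2$. Each interval is left at most once and entered at most once. $\square$

### 2.2 Self-contracted Curves

A function $h:I\to\mathbb R^l$ is *self-contracted* if $|h(t_2)-h(t_3)|\le|h(t_1)-h(t_3)|$ whenever $t_1\le t_2\le t_3$. The following theorem is proved in [5]. It requires no continuity, so it applies to sequences.

**Lemma 2.** *For each $l$ there is a finite constant $\Lambda_l$ such that every self-contracted $h:I\to\mathbb R^l$ satisfies $\|h\|_{1,I}\le\Lambda_l\operatorname{diam}h(I)$.*

We take the smallest such constants, so that $1\le\Lambda_l\le\Lambda_{l+1}$.

### 2.3 Convex Analysis

A $C^1$ convex function $F$ has a monotone gradient and satisfies
$$\langle\nabla F(x),x-y\rangle\ge F(x)-F(y).\tag{1}$$
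Solutions of $\dot h=-\nabla F(h)$ are self-contracted. Indeed, for $t\le t_3$, (1) gives $\frac{d}{dt}|h(t)-h(t_3)|^2\le2F(h(t_3))-2F(h(t))\le0$.

## 3 Problem Definition

The network has node set $\mathrm V=\{1,\dots,N\}$ with $N\ge2$, states $x_i\in\mathbb R^m$, and dynamics
$$\dot x_i=-\nabla F_i(x_i)+K\sum_{j\in\mathrm V}a_{ij}(t)(x_j-x_i),\qquad t\ge0.\tag{2}$$
Here $K>0$, and the weights $a_{ij}\ge0$ are measurable. We put $a_{ii}=0$, and $a_{ij}(t)=0$ when the arc $(j,i)$ is absent. We use two assumptions.

**[A1]** Each $F_i$ is a $C^1$ convex function that attains its minimum. We normalize $\min F_i=0$.

**[C]** There are $T,\alpha,\beta>0$ such that $KTa_{ij}(t)\le\beta$ for all $i,j,t$, and
$$K\int_t^{t+T}\sum_{i\notin S,\ j\in S}a_{ij}(\tau)\,d\tau\ge\alpha$$
for all $t\ge0$ and all nonempty proper subsets $S\subset\mathrm V$.

Write $\mathcal F=\sum_iF_i$. The *common zero set* is
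$$Z=\bigcap_i\{y:\nabla F_i(y)=0\}=\{y:\mathcal F(y)=0\}.$$
Carathéodory solutions of (2) are unique in forward time because the gradients are monotone. They exist for all $t\ge0$ by Lemma 4 below.

**Remark 1.** Assumption A1 is that of [2], and C includes the switching model used there. Suppose that the arc weights lie in $[a_*,a^*]$, the dwell time is $\tau_D$, and the joint graph over every interval of length $T_0$ is strongly connected. Then C holds with $T=T_0+2\tau_D$, $\alpha=Ka_*\tau_D$ and $\beta=KTa^*$.

**Definition 1.** The *number of $\epsilon$-fluctuations* $J_\epsilon(x_i;I)$ is the supremum of the number of non-overlapping intervals $[t_k',t_k'']\subset I$ with $|x_i(t_k'')-x_i(t_k')|\ge\epsilon$.

For example, suppose that a node reports its state whenever it has moved by $\epsilon$ since its last report. It then sends at most $J_\epsilon$ reports after the first.

**Remark 2.** The standard Lyapunov argument gives a decreasing weighted distance to each point of $Z$ and a square integrable velocity. These properties do not control fluctuations. The planar curve $(\cos\ln t,\sin\ln t)/\ln\ln t$, $t\ge3$, approaches the origin monotonically and has square integrable velocity. Yet its $p$-variation is infinite for every $p$.

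## 4 Time-varying Directed Graphs – Bounded 2-Variation

Our main result is the following decomposition.

**Theorem 1.** *Let A1 and C hold. There is a constant $C$, depending only on $N,\alpha,\beta$, with the following property. Take any trajectory of (2), any $y\in\mathbb R^m$ and any $t_1\in[T,\infty]$, where $t_1=\infty$ is allowed if $y\in Z$. Put*
$$B=\max_i|x_i(0)-y|^2+t_1\mathcal F(y),\qquad I=[0,t_1),$$
*with $\infty\cdot0=0$. Then each $x_i$ can be written on $I$ as $x_i=\gamma_i+\rho_i$, where*
$$\|\gamma_i\|_{1,I}\le C\Lambda_{m+1}\sqrt B,\qquad\|\rho_i\|_{2,I}\le C\sqrt B.$$

The constant does not depend on the functions $F_i$. The dimension enters only through $\Lambda_{m+1}$, and only in the part of finite length.

**Corollary 1.** *Let A1 and C hold. The following statements hold for all $i$ and $\epsilon>0$, with $C$ depending only on $N,\alpha,\beta$.*

*(i) If $y\in Z$ and $R=\max_i|x_i(0)-y|$, then*
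$$\|x_i\|_{2,[0,\infty)}\le C\Lambda_{m+1}R,\qquad J_\epsilon(x_i;[0,\infty))\le C\Big(\frac{R^2}{\epsilon^2}+\Lambda_{m+1}\frac R\epsilon\Big).$$
*In particular, all nodes converge to the same point of $Z$.*

*(ii) Whether or not $Z$ is empty,*
$$\limsup_{t\to\infty}\frac{J_\epsilon(x_i;[0,t))}{t}\le\frac{C\inf\mathcal F}{\epsilon^2}.$$

Part (ii) does not require the trajectory to be bounded.

### 4.1 Preliminary Lemmas

From now on we measure time in units of $T$. This replaces $F_i$ by $TF_i$ and $Ka_{ij}(t)$ by $b_{ij}(t)=KTa_{ij}(Tt)$. It does not change $B$, $Z$ or any variation. So we may assume $T=1$. In this section, $C$ denotes constants that depend only on $N,\alpha,\beta$.

Let $L(t)$ be the Laplacian, $(Lu)_i=\sum_jb_{ij}(u_i-u_j)$, and let $d(u)=\max_{i,j}|u_i-u_j|$. The first lemma records standard facts about linear consensus. It is proved in Appendix A.

**Lemma 3.** *Let C hold. There are $\pi_*,\lambda>0$, depending only on $N,\alpha,\beta$, such that:*

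*(i) The equation $\dot\pi^\top=\pi^\top L(t)$ has a solution on $[0,\infty)$ with $\sum_i\pi_i=1$ and $\pi_i\ge\pi_*$ for all $i$.*

*(ii) Every solution of $\dot u=-L(t)u+h(t)$ satisfies*
$$d(u(t))\le Ce^{-\lambda t}d(u(0))+C\int_0^te^{-\lambda(t-\tau)}|h(\tau)|\,d\tau.$$

Along a trajectory of (2), define
$$g_i=\nabla F_i(x_i),\qquad c_i=\sum_jb_{ij}(x_j-x_i),\qquad f=\sum_iF_i(x_i),$$
$$D=\sum_{i,j}\pi_ib_{ij}|x_i-x_j|^2,\qquad S_y=\sum_i\pi_i|x_i-y|^2,\qquad z=\sum_i\pi_ix_i.$$
Thus $\dot x=-g+c$. With $\eta=\pi_*/(1+N\beta)$, put
$$W=\sum_i\pi_i|x_i-z|^2+\eta f,\qquad e_n=\frac\eta4\int_n^{n+1}(f+D+|g|^2)\,dt,$$
and write $z_n=z(n)$ and $W_n=W(n)$. The next two lemmas are proved in Appendices B and C.

**Lemma 4.** *Let A1 and C hold. For every $y\in\mathbb R^m$ and almost every $t$,*
$$\dot S_y=-D-2\sum_i\pi_i\langle g_i,x_i-y\rangle.\tag{3}$$
*With $B$ and $t_1$ as in Theorem 1, we have $S_y\le2B$ on $[0,t_1)$ and*
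$$\int_0^{t_1}\big(f+D+|c|^2+\min\{t,1\}|g|^2\big)\,dt\le CB.\tag{4}$$

**Lemma 5.** *Let A1 and C hold. For all $n\ge0$ and $t\in[n,n+1]$,*
$$f(t)+d(x(t))^2+\Big(\int_n^{n+1}|\dot x|\Big)^2\le Ce_n.\tag{5}$$
*There is also $\kappa\ge2$, depending only on $N,\alpha,\beta$, such that for all $n,k\ge0$,*
$$|z_{n+1}-z_k|^2+W_{n+1}+e_n\le|z_n-z_k|^2+W_n+\kappa e_k,\qquad W_n\le\kappa e_n.\tag{6}$$

In (6) the index $k$ may lie in the past or in the future of $n$. Past indices will control the short-range motion, and future indices will control the long-range motion.

### 4.2 Proofs of Statements

#### 4.2.1 A decomposition for sequences

**Proposition 1.** *Let $z_n\in\mathbb R^m$ and $e_n,W_n\ge0$ satisfy (6) for all $n,k\ge1$, with $\kappa\ge2$. Let $\mathcal I=\{n:1\le n<n_1\}$, where $2\le n_1\le\infty$. Then there is a sequence $(\bar z_n)_{n\in\mathcal I}$ with values in $z(\mathcal I)$ such that*
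$$\|z-\bar z\|_{2,\mathcal I}^2\le C_\kappa\sum_{n\in\mathcal I}e_n,\qquad\|\bar z\|_{1,\mathcal I}\le\Lambda_{m+1}\big(\operatorname{diam}z(\mathcal I)+2\sqrt{\kappa e_1}\big),$$
*where $C_\kappa$ depends only on $\kappa$.*

*Proof.* Put $\mu=2\kappa\ge4$ and $\delta=1/(4\mu)$. For $a<b$, take $k=a$ in (6) and sum over $a\le n<b$. This gives
$$|z_b-z_a|^2+\sum_{n=a}^{b-1}e_n\le W_a+\kappa(b-a)e_a\le\mu(b-a)e_a.\tag{7}$$
In particular, if $e_a=0$, then $e_n=0$ and $z_n=z_a$ for all $n\ge a$. We proceed in four steps.

*Step 1.* We show that large values of $e_n$ are rare, in the sense that
$$\sum_{n=a}^{b-1}e_n^{1+\delta}\le2e_a^\delta\sum_{n=a}^{b-1}e_n.\tag{8}$$
We may assume $e_a>0$. Fix a level $\vartheta\ge e_a$. The indices $n\in[a,b)$ with $e_n>\vartheta$ form maximal runs $\{j+1,\dots,j+\ell\}$, where $j\ge a$ and $e_j\le\vartheta$. By (7), the sum of $e_n$ over such a run is at most $\mu(\ell+1)\vartheta\le2\mu\ell\vartheta$. Hence, with $n$ ranging over $[a,b)$,
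$$\sum_{e_n>\vartheta}e_n\le2\mu\vartheta\,\#\{n:e_n>\vartheta\}.$$
Multiply by $\delta\vartheta^{\delta-1}$ and integrate over $\vartheta>e_a$. Since $2\mu\delta=1/2$, we obtain
$$\sum_{e_n>e_a}e_n(e_n^\delta-e_a^\delta)\le\frac12\sum_{e_n>e_a}e_n^{1+\delta}.$$
This is (8) for the terms with $e_n>e_a$. The other terms satisfy $e_n^{1+\delta}\le e_a^\delta e_n$.

*Step 2.* We show that if $e_n\ge\theta>0$ for $a\le n<b$, then
$$|z_b-z_a|^2\le\frac{4\mu}{1-2^{-\delta}}\,\theta^{-\delta}\sum_{n=a}^{b-1}e_n^{1+\delta}.\tag{9}$$
Let $j_0=a$. Given $j_l<b$, put $\theta_l=e_{j_l}$ and let $j_{l+1}$ be the first index $n\in(j_l,b)$ with $e_n<\theta_l/2$. If there is none, put $j_{l+1}=b$ and stop. On $[j_l,j_{l+1})$ we have $e_n\ge\theta_l/2$. So (7) gives
$$|z_{j_{l+1}}-z_{j_l}|^2\le\mu(j_{l+1}-j_l)\theta_l\le4\mu\,\theta_l^{-\delta}\sum_{n=j_l}^{j_{l+1}-1}e_n^{1+\delta}.$$
The numbers $\theta_l$ are at least $\theta$, and each is less than half of the previous one. Hence $\sum_l\theta_l^{-\delta}\le\theta^{-\delta}/(1-2^{-\delta})$. The triangle and Cauchy–Schwarz inequalities now give (9).

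*Step 3.* We define $\bar z$ and bound $z-\bar z$. Let $k_0=1$, and let $k_{r+1}$ be the first index $n>k_r$ in $\mathcal I$ with $e_n<e_{k_r}/\mu$, as long as one exists. These indices split $\mathcal I$ into intervals $\mathcal I_r$, where $\mathcal I_r$ starts at $k_r$ and
$$e_n\ge e_{k_r}/\mu\qquad(n\in\mathcal I_r).\tag{10}$$
Put $\bar z_n=z_{k_r}$ for $n\in\mathcal I_r$.

If $e_{k_r}=0$, then $z$ is constant on $\mathcal I_r$. Otherwise (9) applies to all $a<b$ in $\mathcal I_r$ with $\theta=e_{k_r}/\mu$, and its right side is additive over adjacent intervals. Using (8) with $a=k_r$, we get
$$\|z\|_{2,\mathcal I_r}^2\le\frac{4\mu^{1+\delta}}{1-2^{-\delta}}\,e_{k_r}^{-\delta}\sum_{n\in\mathcal I_r}e_n^{1+\delta}\le\frac{8\mu^{1+\delta}}{1-2^{-\delta}}\sum_{n\in\mathcal I_r}e_n.$$
Since $z-\bar z$ vanishes at $k_r$, its supremum on $\mathcal I_r$ is at most $\|z\|_{2,\mathcal I_r}$. Lemma 1 gives the first assertion.

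*Step 4.* We bound the length of $\bar z$. Put $h_r=2\sqrt{\kappa e_{k_r}}$, so that $h_{r+1}\le h_r/2$. We claim that the sequence
$$\zeta_r=(z_{k_r},h_r)\in\mathbb R^{m+1}$$
is self-contracted.

It suffices to consider $r<r'<r''$. Each $n$ with $k_r\le n<k_{r'}$ lies in some $\mathcal I_l$ with $l+2\le r''$. By (10),
$$e_n>e_{k_{l+1}}>\mu e_{k_{r''}}\ge\kappa e_{k_{r''}}.$$
Summing (6) over these $n$ with $k=k_{r''}$ therefore gives
$$|z_{k_{r'}}-z_{k_{r''}}|^2\le|z_{k_r}-z_{k_{r''}}|^2+W_{k_r}.$$
The extra coordinate compensates for the last term, because
$$(h_r-h_{r''})^2-(h_{r'}-h_{r''})^2\ge(h_r-h_{r'})^2\ge h_r^2/4\ge W_{k_r}.$$
Hence $|\zeta_{r'}-\zeta_{r''}|\le|\zeta_r-\zeta_{r''}|$, which proves the claim.

The diameter of $(\zeta_r)$ is at most $\operatorname{diam}z(\mathcal I)+h_0$, and $\bar z$ is no longer than $(\zeta_r)$. Lemma 2 gives the second assertion. $\square$

#### 4.2.2 Proof of Theorem 1

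Rounding $t_1$ up at most doubles $B$. So we may assume that $t_1$ is infinite or is an integer with $t_1\ge2$. By Lemma 4, all $x_i(t)$ and $z(t)$ with $t<t_1$ lie within $C\sqrt B$ of $y$, and
$$\sum_{1\le n<t_1}e_n\le CB.\tag{11}$$

*The interval $[1,t_1)$.* Apply Proposition 1 with $n_1=t_1$, and put $\gamma_i(t)=\bar z_{\lfloor t\rfloor}$. The length of $\gamma_i$ is at most $C\Lambda_{m+1}\sqrt B$. The remainder is
$$\rho_i(t)=\big(x_i(t)-z_{\lfloor t\rfloor}\big)+\big(z_{\lfloor t\rfloor}-\bar z_{\lfloor t\rfloor}\big).$$
By (5), the first term has supremum and length at most $C\sqrt{e_n}$ on $[n,n+1)$. By Lemma 1 and (11), its $2$-variation is at most $C\sqrt B$. Proposition 1 and (11) give the same bound for the second term.

*The interval $[0,1)$.* This interval is treated separately because $F_i(x_i(0))$ is not controlled by $B$. Let $\tilde x_i$ solve $\dot{\tilde x}_i=-\nabla F_i(\tilde x_i)$ with $\tilde x_i(0)=x_i(0)$. Monotonicity of $\nabla F_i$ and (4) give
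$$|x_i(t)-\tilde x_i(t)|\le\int_0^t|c_i|\le C\sqrt{tB}.\tag{12}$$
So $\tilde x_i$ is a self-contracted curve of diameter at most $C\sqrt B$ on $[0,1)$. By Lemma 2, its length there is at most $C\Lambda_m\sqrt B$.

Put $\gamma_i(0)=x_i(0)$, and $\gamma_i(t)=x_i(2^{-j})$ on $I_j=[2^{-j},2^{1-j})$ for $j\ge1$. By (12), the length of $\gamma_i$ on $[0,1)$ is at most
$$C\Lambda_m\sqrt B+C\sum_j2^{-j/2}\sqrt B.$$
On $I_j$, the supremum and the length of $\rho_i=x_i-\gamma_i$ are at most
$$\int_{I_j}|\dot x_i|\,dt\le\Big(\int_{I_j}t|\dot x_i|^2\,dt\Big)^{1/2}.$$
Lemma 1 and (4) give $\|\rho_i\|_{2,[0,1)}^2\le5\int_0^1t|\dot x_i|^2\,dt\le CB$.

Finally, $|\gamma_i-y|$ and $|\rho_i|$ are at most $C\sqrt B$ on all of $I$. Joining the two intervals therefore adds at most $C\sqrt B$ to each bound. $\square$

#### 4.2.3 Proof of Corollary 1

We have $\|x_i\|_{2,I}\le\|\gamma_i\|_{1,I}+\|\rho_i\|_{2,I}$. An increment of $x_i$ of size at least $\epsilon$ forces an increment of $\gamma_i$ or $\rho_i$ of size at least $\epsilon/2$. Hence
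$$J_\epsilon(x_i;I)\le\frac{4\|\rho_i\|_{2,I}^2}{\epsilon^2}+\frac{2\|\gamma_i\|_{1,I}}{\epsilon}\le C\Big(\frac B{\epsilon^2}+\Lambda_{m+1}\frac{\sqrt B}\epsilon\Big).$$

For (i), take $t_1=\infty$, so that $B=R^2$. A curve of finite $2$-variation has a limit. By (11) and (5), $f(t)$ and $d(x(t))$ tend to zero. So the limits of the nodes coincide and belong to $Z$.

For (ii), divide by $t_1$, let $t_1\to\infty$, and take the infimum over $y$. $\square$

## 5 The Common Zero Set – Finite and Infinite Length

We now ask when the exponent $2$ can be lowered. A hyperplane means an affine subspace of dimension $m-1$, so in $\mathbb R$ it is a point.

**Theorem 2.** *Let A1 and C hold. If $Z$ has an interior point or is a hyperplane, then every trajectory of (2) has finite length. In particular, this holds whenever $m=1$ and $Z\ne\emptyset$.*

The interior point case is a network version of a classical property of Fejér monotone sequences [15, Chapter 5]. The next result shows that the two cases of Theorem 2 are the only ones.

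**Theorem 3.** *Fix $K$ and weights that satisfy C, are periodic with a common period, and are not all almost everywhere constant. Let $Z\subset\mathbb R^m$ be a nonempty closed convex set that has no interior point and is not a hyperplane.*

*(i) Let $\psi:[0,\infty)\to[0,\infty)$ satisfy $\psi(r)/r^2\to\infty$ as $r\downarrow0$. Then there are functions $F_i$ satisfying A1, each with zero set exactly $Z$, and a trajectory of (2) along which some $x_i$ has infinite $\psi$-variation.*

*(ii) There is $c_0>0$ with the following property. For every sufficiently small $\epsilon$, there are such functions $F_i$ and a trajectory, with all nodes starting within distance $2$ of one point of $Z$, for which $J_\epsilon(x_i;[0,\infty))\ge c_0\epsilon^{-2}$ for some $i$.*

With $\psi(r)=r^2\ln(e+1/r)$, part (i) gives one trajectory whose $p$-variation is infinite for every $p<2$. This can happen with two nodes in the plane that have the same unique equilibrium and are joined by an undirected edge whose weight alternates between two positive values. If that weight is held constant, the length is finite by [4].

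### 5.1 Proof of Theorem 2

We first show that $\int_0^\infty|g|\,dt<\infty$.

Suppose that $Z$ contains the closed ball with center $y$ and radius $r>0$. If $g_i\ne0$, apply (1) with the point $y+rg_i/|g_i|$. This gives $\langle g_i,x_i-y\rangle\ge r|g_i|$. By (3), $\dot S_y\le-2\pi_*r\sum_i|g_i|$, so $|g|$ is integrable.

Suppose next that $Z$ is a hyperplane, and let $v_i$ be the signed distance from $x_i$ to $Z$. By (1), $\langle g_i,x_i-y\rangle\ge0$ for all $y\in Z$. An affine function that is bounded below on $Z$ is constant there, so $g_i$ is normal to $Z$. Its normal component is zero or has the sign of $v_i$, and $g_i=0$ when $v_i=0$. Therefore, almost everywhere,
$$\frac{d}{dt}|v_i|\le-|g_i|+\sum_jb_{ij}(|v_j|-|v_i|).$$
Lemma 3(i) gives $\frac d{dt}\sum_i\pi_i|v_i|\le-\pi_*\sum_i|g_i|$. Again $|g|$ is integrable.

In both cases Lemma 3(ii) gives $\int_0^\infty d(x)\,dt<\infty$. Since $|\dot x|\le|g|+Cd(x)$, the length is finite. $\square$

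### 5.2 Proof of Theorem 3

The nodes will descend a very flat valley, while the changing weights move them from side to side. Let $P$ be the period of $L(t)$. In this proof constants may depend on the weights, but not on the numbers $\sigma_k$ introduced below.

*Step 1. A periodic response.* For $s\in\{-1,1\}^N$, consider
$$\dot w=s-(2I+L(t))w,\qquad w\in\mathbb R^N.\tag{13}$$
Its transition matrix from time $\tau$ to time $t$ is $e^{-2(t-\tau)}$ times a stochastic matrix. So (13) has a unique $P$-periodic solution $w^s$, and $|w^s|_\infty\le1/2$.

Suppose that every $w^s$ is constant. Then $(2I+L(t))^{-1}s=w^s$ for almost every $t$. The sign vectors span $\mathbb R^N$, so $L$ is almost everywhere constant, contrary to assumption. We can therefore fix $s$, a node $i_0$ and times $0\le t'<t''\le P$ such that
$$2\omega:=|w^s_{i_0}(t'')-w^s_{i_0}(t')|>0.$$

*Step 2. The functions.* The set $Z$ is a proper subset of some hyperplane. Choose orthogonal coordinates $(\xi,v)\in\mathbb R^{m-1}\times\mathbb R$ in which $Z=Z'\times\{0\}$, with $Z'\ne\mathbb R^{m-1}$. Let $0<\sigma_{k+1}\le\sigma_k/2$, put $\sigma=4\sigma_1$, and define
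$$\varphi(u)=\sum_{k\ge1}\sigma_k(u-2^{-k})_+^2.$$
This function is convex, nondecreasing and $C^1$. It is positive exactly for $u>0$, and $\varphi'(u)\le\sigma u$ for $u\ge0$. Put
$$F_i(\xi,v)=\tfrac12\big(\varphi(\operatorname{dist}(\xi,Z'))-s_iv\big)_+^2+\tfrac12v^2.$$
Since $\varphi$ is convex and nondecreasing with $\varphi'(0)=0$, the function $\varphi(\operatorname{dist}(\cdot,Z'))$ is convex and $C^1$. So $F_i$ is convex and $C^1$, and it vanishes exactly on $Z$.

Choose $\xi_0\in Z'$ and a unit outer normal $\nu$ to $Z'$ at $\xi_0$. For states $x_i=(\xi_0+u_i\nu,v_i)$ with $u_i>0$, System (2) becomes
$$\begin{aligned}\dot u_i&=-(\varphi(u_i)-s_iv_i)_+\,\varphi'(u_i)-(Lu)_i,\\ \dot v_i&=s_i(\varphi(u_i)-s_iv_i)_+-v_i-(Lv)_i.\end{aligned}\tag{14}$$
We solve (14) with $u_i(0)=1$ and $v(0)=\varphi(1)w^s(0)$. Then $U=\max_iu_i$ is nonincreasing. Put $G=\varphi(U)$, the width of the valley at the position of the nodes.

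*Step 3. The nodes oscillate with amplitude of order $G$.* Assume $\sigma\le1/4$, and consider the maximal interval $[0,t_*)$ on which
$$G>0,\qquad d(u)<G,\qquad|v|_\infty<\tfrac34G.\tag{15}$$
On this interval $u_i>U-G\ge0$, and $(1-\sigma)G\le\varphi(u_i)\le G$. Hence
$$0<\varphi(u_i)-s_iv_i\le2G.$$
It follows from (14) that
$$|\dot u_i|\le CG,\qquad|\dot G|\le C\sigma G.\tag{16}$$
In particular, $G(\tau)\le e^{C\sigma(t-\tau)}G(t)$ for $\tau\le t$. For small $\sigma$, Lemma 3(ii) then gives
$$d(u(t))\le C\int_0^te^{-\lambda(t-\tau)}\sigma G(\tau)\,d\tau\le C\sigma G(t).$$
The vector $w=v/G$ satisfies (13) with the additional terms
$$s_i\big(\varphi(u_i)/G-1\big)-w_i\dot G/G,$$
which are bounded by $C\sigma$. Since $w(0)=w^s(0)$, we obtain
$$|v/G-w^s|_\infty\le C\sigma.\tag{17}$$

For small $\sigma$, these estimates keep $G$ positive on bounded intervals and give the other two inequalities in (15) with a fixed relative margin. Hence $t_*=\infty$, and the solution of (14) is a trajectory of (2).

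Let $r_n=|x_{i_0}(nP+t'')-x_{i_0}(nP+t')|$. By (16) and (17),
$$v(nP+t)/G(nP)=w^s(t)+O(\sigma)\qquad(0\le t\le P),$$
uniformly in $n$. Together with (15) and (16), this shows that for small $\sigma$,
$$\omega G(nP)\le r_n\le C_1G(nP)\qquad(n\ge0),\tag{18}$$
where $C_1$ does not depend on the $\sigma_k$.

*Step 4. The descent is slow.* By Corollary 1(i), $U(t)\to0$. For $k\ge1$, let $\mathcal T_k$ be the time interval on which $\frac32\,2^{-k}\le U\le2\cdot2^{-k}$. These intervals are disjoint. Put $G_k=\sigma_k4^{-k}$. On $\mathcal T_k$ only the terms of $\varphi$ with index at least $k$ contribute, so
$$G_k/4\le G\le8G_k,\qquad\varphi'(U)\le8\cdot2^kG_k.$$

The mean $\bar u=\sum_i\pi_iu_i$ satisfies $U-G\le\bar u\le U$. Across $\mathcal T_k$ it therefore decreases by at least $2^{-k-1}-8G_k\ge2^{-k-2}$. The coupling terms cancel in its derivative, so
$$|\dot{\bar u}|\le2G\varphi'(U)\le128\cdot2^kG_k^2\quad\text{on }\mathcal T_k.$$
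Hence $\mathcal T_k$ has length at least $4^{-k}G_k^{-2}/512$, which exceeds $4P$ when $\sigma$ is small. It then contains at least
$$M_k=\frac{4^{-k}G_k^{-2}}{1024P}$$
full periods $[nP,(n+1)P]$. For each of them, (18) gives $\omega G_k/4\le r_n\le8C_1G_k$.

To prove (i), choose the $\sigma_k$ so small that, in addition, $\psi(r)\ge4^kr^2$ for $0<r\le8C_1G_k$. Each $\mathcal T_k$ then contributes at least
$$M_k\,4^k\Big(\frac{\omega G_k}4\Big)^2=\frac{\omega^2}{2^{14}P}$$
to the $\psi$-variation of $x_{i_0}$. The sum over $k$ diverges.

To prove (ii), choose $\sigma_1=16\epsilon/\omega$, so that $\omega G_1/4=\epsilon$. Then $J_\epsilon(x_{i_0};[0,\infty))\ge M_1=\omega^2/(2^{16}P\epsilon^2)$. All nodes start within distance $2$ of $(\xi_0,0)\in Z$. $\square$

## 6 Conclusions

For convex gradient nodes with a common equilibrium, uniformly jointly strongly connected switching can destroy finite length, but it always preserves finite $2$-variation. The bound is uniform over the self-dynamics. For periodic nonconstant weights, the best variation exponent guaranteed by a nonempty common zero set is $1$ if that set has an interior point or is a hyperplane, and $2$ otherwise.

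We have not determined the best dependence on $m$ of the lower-order term in Corollary 1, or the best dependence of $C$ on the network. It would also be interesting to know whether any fluctuation bound survives for undirected graphs that are jointly connected, but not uniformly in time.

## Appendix

### A Proof of Lemma 3

Let $\Psi(t,\tau)$ be the transition matrix of $\dot u=-L(t)u$. It is stochastic for $t\ge\tau$. Fix $\tau$, let $u(t)$ be a column of $\Psi(t,\tau)$, and put $w=e^{N\beta(t-\tau)}u$. Then $\dot w_i\ge\sum_jb_{ij}w_j\ge0$.

Let $q=\min\{1,\alpha/N^2\}$ and $\mathrm V_k=\{i:w_i(\tau+k)\ge q^k\}$. These sets are nonempty and nested. If $\mathrm V_k\ne\mathrm V$, then C provides $i\notin\mathrm V_k$ and $j\in\mathrm V_k$ with $\int_{\tau+k}^{\tau+k+1}b_{ij}\ge q$, so $i\in\mathrm V_{k+1}$. Hence $\mathrm V_N=\mathrm V$, and every entry of $\Psi(\tau+N,\tau)$ is at least $\pi_*:=q^Ne^{-N^2\beta}$.

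The row vectors $N^{-1}\mathbf 1^\top\Psi(n,t)$ solve the equation in (i). For $t\le n-N$ they are probability vectors with entries at least $\pi_*$. Along a subsequence of $n$ they converge at $t=0$, and hence at every $t$. This proves (i).

A stochastic matrix does not increase $d$. One whose entries are at least $\pi_*$ contracts $d$ by the factor $1-\pi_*$. Variation of constants gives (ii). $\square$

### B Proof of Lemma 4

We have
$$2\langle x_i-y,x_j-x_i\rangle=|x_j-y|^2-|x_i-y|^2-|x_i-x_j|^2.$$
Multiply by $\pi_ib_{ij}$ and sum over $i,j$. The first two terms cancel against $\sum_i\dot\pi_i|x_i-y|^2$, which proves (3).

By (1) and $F_i\ge0$, we get $\dot S_y\le-D-2\pi_*f+2\mathcal F(y)$. So for $t<t_1$,
$$S_y(t)+\int_0^t(D+2\pi_*f)\le2B.$$
This also excludes finite-time escape. By the Cauchy–Schwarz inequality,
$$|c|^2\le\frac{N\beta}{\pi_*}D,\qquad\dot f=-|g|^2+\langle g,c\rangle\le-\tfrac12|g|^2+\tfrac12|c|^2.\tag{19}$$
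As in the usual smoothing estimate for convex gradient flows [16], multiply the second inequality by $\min\{t,1\}$ and integrate by parts. This gives
$$\int_0^{t_1}\min\{t,1\}|g|^2\,dt\le2\int_0^1f+\int_0^{t_1}|c|^2\le CB,$$
and (4) follows. $\square$

### C Proof of Lemma 5

By (19), $\int_n^{n+1}|\dot x|^2\le Ce_n$ and $\int_n^{n+1}|\dot f|\le Ce_n$. Also $\int_n^{n+1}f\le Ce_n$. These bound the first and third terms in (5).

By C, the pairs $(i,j)$ with $\int_n^{n+1}b_{ij}\ge\alpha/N^2$ cross every cut, so they connect all nodes. For each such pair,
$$\frac{\pi_*\alpha}{N^2}\min_{[n,n+1]}|x_i-x_j|^2\le\int_n^{n+1}D\le Ce_n.$$
Since $x$ moves by at most $C\sqrt{e_n}$ on $[n,n+1]$, we have $|x_i-x_j|\le C\sqrt{e_n}$ on the whole interval. Summing along paths completes the proof of (5). It also follows that $W_n\le d(x(n))^2+f(n)\le Ce_n$.

Now fix $k$. The point $z_k$ lies in the convex hull of the $x_i(k)$, so $|x_i(k)-z_k|\le d(x(k))$. Applying (1) with the point $x_i(k)$ gives
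$$\langle g_i,x_i-z_k\rangle\ge F_i(x_i)-F_i(x_i(k))-|g_i|\,d(x(k)).$$
Note that $|z-z_k|^2+W=S_{z_k}+\eta f$, and that $\eta|c|^2\le D$ by (19). Combining (3) and (19), we obtain
$$\begin{aligned}\frac d{dt}\big(|z-z_k|^2+W\big)&\le-\tfrac12D-2\pi_*f-\tfrac\eta2|g|^2+2f(k)+2|g|\,d(x(k))\\&\le-\tfrac\eta4\big(f+D+|g|^2\big)+2f(k)+\tfrac4\eta\,d(x(k))^2.\end{aligned}$$
By (5), the last two terms are at most $Ce_k$. Integrating over $[n,n+1]$ gives (6) for a sufficiently large $\kappa$. $\square$
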